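\documentclass[1p]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{{\rm E}}
\newcommand{\T}{{\rm T}}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\Cov}{\mathop{\rm Cov}}
\newcommand{\Sym}{\mathop{\rm Sym}}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}

\begin{document}


\title{The Exact Cost of Unknown Prevalence in Minimum-Variance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prevalence can be estimated without bias by counting the samples that fall in a subset of the measurement space. The subset that minimizes the variance depends on the prevalence itself, and it generally falls short of the Cram\'er--Rao bound. Here we construct an exactly unbiased estimator that needs no knowledge of the prevalence, and we determine what the lack of this knowledge costs. The covariance of the estimator equals the Cram\'er--Rao bound plus an explicit curvature term, up to a remainder that we bound at every sample size. The constant in this bound is independent of the diagnostic test, the prevalence, and the number of classes. No unbiased estimator can reduce the curvature term on an open set of prevalences. To leading order, the relative cost is at most the largest squared coefficient of variation given by the Cram\'er--Rao bound, and the coefficient one in this statement is sharp for every number of classes.
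\end{abstract}

\maketitle

\section{Introduction}

A basic use of a diagnostic test is to estimate prevalence, i.e.\ the fraction of a population in each of several classes. When the classes have known probability density functions (PDFs) $P_1,\dots,P_c$ on a measurement space $\Omega$, a randomly chosen sample has the PDF
\begin{align}
Q(r)=\sum_{k=1}^c q_kP_k(r), \label{eq:model}
\end{align}
and the task is to recover $q=(q_1,\dots,q_c)$ from $M$ independent samples $r_1,\dots,r_M$.

For two classes, with $P_1=P$ and $P_2=N$, Patrone and Kearsley \cite{PK21,PK22} estimate $q_1$ by the sample mean of a function $w_D$ with variance $\sigma^2(D)$, where
\begin{align}
w_D(r)=\frac{\mathbb I(r\in D)-N_D}{P_D-N_D},\qquad \sigma^2(D)=\frac{Q_D(1-Q_D)}{(P_D-N_D)^2}. \label{eq:count}
\end{align}
Here $P_D$, $N_D$ and $Q_D$ are the measures of a domain $D\subset\Omega$. The main result of Ref.\ \cite{PK22} is that $\sigma^2(D)$ attains its minimum on a level set of $P/N$, which is found by a bathtub principle. This optimum is taken over counting estimators only. It also requires the value of $q$, a difficulty that Ref.\ \cite{PK22} leaves open. Later work extends counting to more classes \cite{Luke} and bounds its variance uniformly in $q$ \cite{PK25}.

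The benchmark for arbitrary unbiased estimators is the Cram\'er--Rao matrix $\Sigma/M$. It has been known since Boes \cite{Boes} that this bound can be attained at any one prevalence fixed in advance. Maximum likelihood attains it as $M\to\infty$ but need not be unbiased \cite{Tasche21}. Related methods tune a weight function to the data \cite{Vaz,Tasche19}. For discrete mixtures, Ref.\ \cite{Bing21} gives finite-sample rates for maximum likelihood with growing $c$, and Ref.\ \cite{Bing22} proves asymptotic normality of a debiased version. Finally, for a fixed regular model, the theory of Efron \cite{Efron} and Amari \cite{Amari} expresses the $M^{-2}$ term in the variance of bias-corrected maximum likelihood through statistical curvature. To our knowledge, these works do not provide an exactly unbiased estimator with this second-order variance. Nor do they say, uniformly over diagnostic tests, how large $M$ must be for the expansion to apply.

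We show that a single number controls the problem, namely
\begin{align}
\epsilon=\frac{\kappa}{M},\qquad \kappa=\max_k\frac{\Sigma_{kk}}{q_k^2}. \label{eq:eps}
\end{align}
Thus $\epsilon$ is the largest squared coefficient of variation of the best estimator tuned to the true $q$. Theorem \ref{thm:main} gives an exactly unbiased estimator $\tilde q$, with no tuning parameters, for which
\begin{align}
-\rho\,\Sigma\preceq M\Cov(\tilde q)-\Sigma-\frac HM\preceq\rho\,\Sigma,\qquad
\rho=C\min\{\epsilon,\ \epsilon^{3/2}\log(2+1/\epsilon)\}. \label{eq:main}
\end{align}
Here $\preceq$ is the positive semidefinite order, $H$ is the curvature matrix of Eq.\ \eqref{eq:H} below, and $C$ is an absolute constant. Equation \eqref{eq:main} holds for all $M$, all $c$, all positive $q$, and all linearly independent PDFs. Theorem \ref{thm:lower} shows that no unbiased estimator improves on $H$ over an open set of prevalences. Since $H\preceq\kappa\Sigma$, not knowing $q$ inflates every variance by a factor of at most $1+\epsilon+o(\epsilon)$, uniformly over all tests. The coefficient of $\epsilon$ is best possible.

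The construction updates a trial prevalence one sample at a time and then averages over the order of the samples. Its analysis rests on an inequality that treats each class separately, which is why $c$ does not appear in the constants.

\section{Reciprocal Principle}

Let $c\ge2$, and let $\bP=(P_1,\dots,P_c)^\T$ be linearly independent, finite-valued PDFs with respect to a $\sigma$-finite measure $dr$. We discard the points of $\Omega$ at which all of them vanish. The indices $k,l$ label classes, and $i,j$ count samples. Products, quotients and inequalities of vectors are componentwise, $\one=(1,\dots,1)^\T$, and $e_k$ is the $k$th unit vector. The letter $C$ denotes an absolute constant that may change from line to line. We assume $q>0$ unless stated otherwise.

For $v\in\mathbb R^c$, write $Q_v=v\cdot\bP$ and $\langle g,z\rangle_v=\int gzQ_v\,dr$. For $v\ge0$, write $\|g\|_v^2=\langle g,g\rangle_v$. Both expressions are linear in $v$. For $u>0$, the Cauchy--Schwarz inequality gives
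\begin{align}
|\langle g,z\rangle_v|\le\|g\|_{v^2/u}\,\|z\|_u. \label{eq:cs}
\end{align}

We replace $w_D$ by the locally optimal weights; cf.\ Ref.\ \cite{Boes}. For a {\it trial vector} $t>0$, which need not sum to one, define
\begin{align}
G(t)=\left[\int\frac{\bP\bP^\T}{Q_t}\,dr\right]^{-1},\qquad h_t(r)=G(t)\frac{\bP(r)}{Q_t(r)}. \label{eq:h}
\end{align}
The inverse exists by linear independence. Because $P_k/Q_t\le1/t_k$, the function $h_t$ is bounded and depends smoothly on $t$ in the supremum norm. Direct calculation shows that $G(\alpha t)=\alpha G(t)$ and $h_{\alpha t}=h_t$ for $\alpha>0$, and that
\begin{align}
\int h_tP_k\,dr=e_k,\qquad \int h_th_t^\T Q_t\,dr=G(t),\qquad G(t)\one=t,\qquad \one\cdot h_t=1. \label{eq:basic}
\end{align}
In particular, $h_t(r_i)$ has mean $q$ for every $t$. We set
\begin{align}
\Sigma=\Cov[h_q(r_1)]=G(q)-qq^\T,\qquad
H=\sum_{k,l}\Sigma_{kl}\int(\partial_kh_q)(\partial_lh_q)^\T Q\,dr, \label{eq:H}
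\end{align}
where $\partial_kh_q$ is $\partial h_t/\partial t_k$ at $t=q$. Note that $\Sigma\one=H\one=0$. The pointwise bound $Q_v^2/Q_t\le Q_{v^2/t}$ gives $G(t)\succeq{\rm diag}(t)$. Hence $\kappa\ge c-1\ge1$, and
\begin{align}
q_k\le G_{kk}(q)\le2\kappa q_k^2. \label{eq:Gkk}
\end{align}

It is convenient to study one linear combination $b\cdot q$ at a time. For $b\in\mathbb R^c$, let
\begin{align}
\phi_t=b\cdot h_t,\qquad f(t)=b^\T G(t)b=\|\phi_t\|_t^2,\qquad T_q=\frac1M\sum_{i=1}^M\phi_q(r_i).
\end{align}
Let $Z$ be the space of bounded functions $z$ with $\int zP_k\,dr=0$ for all $k$. Equations \eqref{eq:h} and \eqref{eq:basic} imply
\begin{align}
\phi_t-\phi_u\in Z,\qquad \langle\phi_t,z\rangle_t=0\quad\text{for all }z\in Z. \label{eq:orth}
\end{align}

The first lemma bounds $f(u)$ from above by a linear function of $u$ and from below by an affine function of the reciprocals $1/u_k$. The two bounds are analogous to the Thomson and Dirichlet principles for electrical networks.

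\begin{lemma}\label{lem:recip}
For all $t,u>0$,
\begin{align}
f(t)+\langle\phi_t,\phi_t\rangle_{t-t^2/u}\ \le\ f(u)\ =\ \|\phi_t\|_u^2-\|\phi_t-\phi_u\|_u^2. \label{eq:recip}
\end{align}
In particular, $f(u)\le f(t)$ whenever $u\le t$. Moreover, for every $r\in\Omega$,
\begin{align}
h_{t,k}(r)^2\le G_{kk}(t)\max_l\frac{G_{ll}(t)}{t_l^2}. \label{eq:sup}
\end{align}
\end{lemma}
{\bf Proof:} Let $z=\phi_t-\phi_u$. The equality in Eq.\ \eqref{eq:recip} holds because $\langle\phi_u,z\rangle_u=0$, and it implies monotonicity. By Eq.\ \eqref{eq:orth}, $\|z\|_u^2=\langle\phi_t,z\rangle_{u-t}$, so Eq.\ \eqref{eq:cs} yields $\|z\|_u^2\le\|\phi_t\|^2_{(u-t)^2/u}$. The lower bound follows from $u-(u-t)^2/u=2t-t^2/u$.

Finally, $h_{t,k}(r)$ is an average of the numbers $G_{kl}(t)/t_l$ with probabilities $t_lP_l(r)/Q_t(r)$. Equation \eqref{eq:sup} follows from $G_{kl}^2\le G_{kk}G_{ll}$. \qed

\medskip

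We next explain the roles of $\Sigma$ and $H$. A small error $v$ in the trial vector changes the weight by approximately $Lv=\sum_kv_k\partial_k\phi_q$. Estimating $v$ from the remaining samples suggests, for $M\ge2$, the statistic
\begin{align}
U=\frac1{M(M-1)}\sum_{i\ne j}K(r_i,r_j),\qquad K(r,r')=\sum_k\partial_k\phi_q(r)\,[h_{q,k}(r')-q_k]. \label{eq:U}
\end{align}
Below, ``unbiased'' always means unbiased at every prevalence.

\begin{lemma}\label{lem:curv}
Every unbiased estimator $T$ of $b\cdot q$ with finite variance satisfies
\begin{align}
\Var(T)=\frac{b^\T\Sigma b}{M}+\E(T-T_q)^2. \label{eq:CR}
\end{align}
Moreover, $\|Lv\|_q\le\|\phi_q\|_{v^2/q}$ for all $v$, and
\begin{align}
\E U^2=\frac{b^\T Hb}{M(M-1)},\qquad 0\preceq H\preceq\kappa\Sigma. \label{eq:Hbound}
\end{align}
\end{lemma}
{\bf Proof:} With $v=\Sigma b$ we have $\one\cdot v=0$ and $\phi_q-b\cdot q=Q_v/Q$. The statistic $T-T_q$ has mean zero at prevalence $q+\alpha v$ for all small $\alpha$. This mean is a polynomial in $\alpha$ with linear coefficient $M\,\E[(T-T_q)(T_q-b\cdot q)]$. The coefficient must vanish, which proves Eq.\ \eqref{eq:CR}.

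Differentiating Eqs.\ \eqref{eq:basic} and \eqref{eq:orth} shows that, for any $v\in\mathbb R^c$,
\begin{align}
Lv\in Z,\qquad \langle Lv,z\rangle_q=-\langle\phi_q,z\rangle_v\quad\text{for all }z\in Z. \label{eq:L}
\end{align}
Taking $z=Lv$ and using Eq.\ \eqref{eq:cs} gives the bound on $\|Lv\|_q$. Applying this bound to $v=h_q(r_2)-q$ and averaging over $r_2$, we find
\begin{align*}
b^\T Hb=\E K(r_1,r_2)^2\le\kappa f(q).
\end{align*}
Adding a multiple of $\one$ to $b$ changes neither $b^\T Hb$ nor $b^\T\Sigma b$. We may therefore take $b\cdot q=0$, in which case $f(q)=b^\T\Sigma b$. Thus $0\preceq H\preceq\kappa\Sigma$.

The kernel $K$ has mean zero in each argument. Also, $\E[K(r_1,r_2)K(r_2,r_1)]=0$. Indeed, as functions of $r_1$, the first factor lies in $Z$ and the second is orthogonal to $Z$. Expanding $U^2$ now gives the formula for $\E U^2$. \qed

\section{Updating the Trial Prevalence}

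By Lemma \ref{lem:recip}, moving from $t$ to $u$ raises $f$ by at least $\langle\phi_t,\phi_t\rangle_{t-t^2/u}$. Suppose we choose $u$ so that $t-t^2/u=h_t(r)$ for a new sample $r$. The expected increase is then at least $\|\phi_t\|_q^2$, the second moment of the weight just used. The final value of $f$ therefore bounds the sum of these second moments, as in potential arguments for sequential prediction \cite{CBL}.

For $u$ to be positive, $h_t$ must be smaller than $t$. In view of Eq.\ \eqref{eq:sup}, we call $t>0$ {\it admissible} if $t_k^2\ge2G_{kk}(t)$ for all $k$. Admissibility is preserved under multiplication by $\alpha\ge1$, and every positive vector has an admissible multiple.

For each $u>0$ there is a least admissible vector $t=\Lambda(u)$ with $t\ge u$, and it satisfies
\begin{align}
t_k=\max\left\{u_k,\sqrt{2G_{kk}(t)}\right\}. \label{eq:lift}
\end{align}
To see this, iterate the right-hand side of Eq.\ \eqref{eq:lift} starting from $t=u$. Because each $G_{kk}$ is monotone, the iterates increase and remain below every admissible vector that dominates $u$. By continuity, their limit solves Eq.\ \eqref{eq:lift}.

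Given independent samples $r_1,r_2,\dots$ from $Q$, define
\begin{align}
t_0=\Lambda(\one),\qquad y_j=h_{t_{j-1}}(r_j),\qquad t_j=\Lambda\!\left(\frac{t_{j-1}^2}{t_{j-1}-y_j}\right). \label{eq:update}
\end{align}
We write $t_{j,k}$ for the $k$th component of $t_j$, and $\E_j$ for expectation given $r_1,\dots,r_j$.

\begin{lemma}\label{lem:step}
The recursion \eqref{eq:update} is well defined, and $t_0\le4\kappa q$. For all values of the samples,
\begin{align}
y_{j,k}^2\le\tfrac12G_{kk}(t_{j-1})\le\tfrac14t_{j-1,k}^2,\qquad \tfrac23t_{j-1}\le t_j\le2t_{j-1}. \label{eq:size}
\end{align}
For all values of $r_1,\dots,r_{j-1}$,
\begin{align}
\E_{j-1}f(t_j)-f(t_{j-1})\ge\|\phi_{t_{j-1}}\|_q^2. \label{eq:drift}
\end{align}
\end{lemma}
{\bf Proof:} By Eq.\ \eqref{eq:Gkk}, the vector $4\kappa q$ is admissible and dominates $\one$, so it dominates $t_0$. The bound on $y_{j,k}$ follows from Eq.\ \eqref{eq:sup} and admissibility of $t_{j-1}$. Hence $u=t_{j-1}^2/(t_{j-1}-y_j)$ lies between $\frac23t_{j-1}$ and the admissible vector $2t_{j-1}$, and so does $\Lambda(u)$. Lemma \ref{lem:recip} gives
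\begin{align*}
f(t_j)\ge f(u)\ge f(t_{j-1})+\langle\phi_{t_{j-1}},\phi_{t_{j-1}}\rangle_{y_j}.
\end{align*}
Equation \eqref{eq:drift} follows because $\E_{j-1}y_j=q$. \qed

\medskip

Since $t^2/(t-y)=t+y+y^2/(t-y)$, we can write
\begin{align}
t_j=jq+S_j+p_j,\qquad S_j=\sum_{i=1}^j(y_i-q). \label{eq:decomp}
\end{align}
Here $S_j$ is a martingale, $p_0=t_0$, and $p_j$ is nondecreasing in $j$. We now show that the correction $p_j$ grows only logarithmically. We also show that $t_j$ stays near $jq$ when a few samples take arbitrary values. For a set $A$ of indices, let $r_A=(r_i)_{i\in A}$.

\begin{lemma}\label{lem:moments}
For all $j$, all $k$, and all $A\subset\{1,\dots,j\}$,
\begin{align}
\|p_{j,k}/q_k\|_{L^4}&\le C\kappa\log(2+j/\kappa), \label{eq:push}\\
\E\big[(t_{j,k}/q_k-j)^4\,\big|\,r_A\big]&\le C\,16^{|A|}\kappa^2(j+\kappa)^2. \label{eq:robust}
\end{align}
Moreover, for every $b$ and every $J\ge1$,
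\begin{align}
\sum_{j=0}^{J-1}\E\|\phi_{t_j}-\phi_q\|_q^2\le C\kappa\log(2+J/\kappa)\,f(q). \label{eq:regret}
\end{align}
\end{lemma}
{\bf Proof:} We use three standard inequalities. If $X_0,\dots,X_j$ is a nonnegative submartingale, the inequalities of Doob and Garsia--Neveu \cite{Garsia} state that
\begin{align}
\Big\|\max_{i\le j}X_i\Big\|_{L^4}\le\tfrac43\|X_j\|_{L^4},\qquad
\Big\|\sum_{i=1}^j(\E_{i-1}X_i-X_{i-1})\Big\|_{L^4}\le4\|X_j\|_{L^4}. \label{eq:doob}
\end{align}
If $d_1,\dots,d_j$ are martingale differences, Burkholder's inequalities \cite{Burkholder} give
\begin{align}
\Big\|\max_{i\le j}(d_1+\dots+d_i)^2+\sum_{i=1}^jd_i^2\Big\|_{L^4}
\le C\,\Big\|\sum_{i=1}^j\E_{i-1}d_i^2+\max_{i\le j}d_i^2\Big\|_{L^4}. \label{eq:burk}
\end{align}

Fix $r_A$ at arbitrary values, and take all expectations over the other samples. Let $m=|A|$ and $\kappa_m=2^m\kappa$. By Eq.\ \eqref{eq:size}, all random variables below are bounded. Within this proof, the components $t_{j,k}$, $y_{j,k}$, $S_{j,k}$ and $p_{j,k}$ are understood to be divided by $q_k$, so that $t_{j,k}=j+S_{j,k}+p_{j,k}$. The vectors themselves keep their meaning.

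The numbers $w_{kl}=q_l\int h_{q,k}^2P_l\,dr/G_{kk}(q)$ are nonrandom and nonnegative, and they sum to one over $l$. Write $\bar x_k=\sum_lw_{kl}x_l$, so that $\|\bar x_k\|_{L^4}\le\max_l\|x_l\|_{L^4}$. Lemma \ref{lem:recip} with $b=e_k$ gives $G_{kk}(t_j)\le\|h_{q,k}\|^2_{t_j}$. By Eq.\ \eqref{eq:Gkk},
\begin{align}
\Gamma_{j,k}:=G_{kk}(t_j)/q_k^2\le2\kappa\,\bar t_{j,k}. \label{eq:Gamma}
\end{align}
We will bound each of the nondecreasing sequences
\begin{align*}
\pi_j=\max_k\|p_{j,k}\|_{L^4},\qquad
\beta_j=\max_k\Big\|\max_{i\le j}S_{i,k}^2+\sum_{i=1}^jy_{i,k}^2\Big\|_{L^4}
\end{align*}
in terms of the other.

{\it Step 1: the martingale.} Fix $k$ and $j\ge1$, and let $X_i=(3/2)^{|A\cap\{1,\dots,i\}|}\,\Gamma_{i,k}$. If $i\in A$, then $X_i\ge X_{i-1}$, because $t_i\ge\frac23t_{i-1}$. If $i\notin A$, Eq.\ \eqref{eq:drift} with $b=e_k$ gives $\E_{i-1}X_i-X_{i-1}\ge\E_{i-1}y_{i,k}^2$. Thus $X$ is a submartingale. Also $y_{i,k}^2\le X_{i-1}$ for every $i$, by Eq.\ \eqref{eq:size}.

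Apply Eq.\ \eqref{eq:burk} with $d_i=y_{i,k}-1$ for $i\notin A$ and $d_i=0$ for $i\in A$. By Eq.\ \eqref{eq:doob}, its right-hand side is at most $C(\|X_j\|_{L^4}+1)$. The indices in $A$ contribute at most $m(1+\max_{i\le j}X_i^{1/2})$ to $|S_{i,k}|$ and at most $m\max_{i\le j}X_i$ to $\sum_iy_{i,k}^2$. For $i\notin A$ we have $y_{i,k}^2\le2d_i^2+2$. Finally, Eq.\ \eqref{eq:Gamma} gives $\|X_j\|_{L^4}\le2\kappa(3/2)^m(j+\sqrt{\beta_j}+\pi_j)$. Since $\kappa\ge1$ and $(m+1)^2(3/2)^m\le C2^m$, these estimates combine to give $\beta_j\le C\kappa_m(j+\sqrt{\beta_j}+\pi_j)$. Therefore
\begin{align}
\beta_j\le C\kappa_m(j+\pi_j+\kappa_m). \label{eq:beta}
\end{align}

{\it Step 2: the correction.} Fix $k$, $J$, and a number $a\ge16\kappa_m$. Call an index $i$ {\it low} if
\begin{align*}
t_{i,k}\le\tfrac12\max\{i+a,\ \bar t_{i,k}\}.
\end{align*}
The index $0$ is low, since $t_{0,k}\le4\kappa$. If $\Lambda$ raises the $k$th component at step $i$, then Eqs.\ \eqref{eq:lift} and \eqref{eq:Gamma} give $t_{i,k}^2=2\Gamma_{i,k}\le\frac14a\,\bar t_{i,k}$, so $i$ is low. At an index that is not low, Eq.\ \eqref{eq:size} therefore implies
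\begin{align}
p_{i,k}-p_{i-1,k}=\frac{y_{i,k}^2}{t_{i-1,k}-y_{i,k}}\le\frac{4y_{i,k}^2}{t_{i,k}}\le\frac{8y_{i,k}^2}{i+a}. \label{eq:notlow}
\end{align}
At a low index $i\le J$ we have $t_{i,k}\le\frac12(i+a+|\bar S_{i,k}|+\bar p_{J,k})$. Hence
\begin{align}
p_{i,k}&\le a+\tfrac12\bar p_{J,k}+|S_{i,k}|+\tfrac12|\bar S_{i,k}|-\tfrac12(i+a)\nonumber\\
&\le a+\tfrac12\bar p_{J,k}+\frac{S_{i,k}^2+\frac12(\bar S_{i,k})^2}{i+a}, \label{eq:low}
\end{align}
where we used $|x|\le x^2/(i+a)+(i+a)/4$. Define
\begin{align*}
Y_k=\max_{i\le J}\frac{S_{i,k}^2}{i+a}+\sum_{i=1}^J\frac{y_{i,k}^2}{i+a}.
\end{align*}
Use Eq.\ \eqref{eq:low} at the last low index $i\le J$, and Eq.\ \eqref{eq:notlow} at all later indices. With Jensen's inequality, this gives $p_{J,k}\le a+\frac12\bar p_{J,k}+8Y_k+\frac12\bar Y_k$. Consequently
\begin{align}
\pi_J\le2a+17\max_k\|Y_k\|_{L^4}. \label{eq:piY}
\end{align}
Group the indices $i\le J$ according to the integer $\nu\ge0$ for which $2^\nu a\le i+a<2^{\nu+1}a$. Applying Eq.\ \eqref{eq:beta} at the last index of each group yields
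\begin{align*}
\|Y_k\|_{L^4}\le C\kappa_m\!\!\sum_{0\le\nu\le\log_2(1+J/a)}\!\!\frac{2^{\nu+1}a+\pi_J+\kappa_m}{2^\nu a}
\le C_0\kappa_m\left[\log\Big(2+\frac Ja\Big)+\frac{\pi_J}a\right],
\end{align*}
where $C_0$ is absolute. For $a=\max\{16,34C_0\}\kappa_m$, the last term can be absorbed into the left-hand side of Eq.\ \eqref{eq:piY}. We obtain $\pi_J\le C\kappa_m\log(2+J/\kappa_m)$.

{\it Step 3: conclusion.} The case $m=0$ is Eq.\ \eqref{eq:push}. Because $\log^2(2+x)\le C(1+x)$ for $x\ge0$, Eq.\ \eqref{eq:beta} now gives
\begin{align*}
\|t_{j,k}-j\|_{L^4}^2\le2\beta_j+2\pi_j^2\le C\kappa_m(j+\kappa_m)\le C4^m\kappa(j+\kappa),
\end{align*}
which is Eq.\ \eqref{eq:robust}. Lastly, take $A=\emptyset$ and sum Eq.\ \eqref{eq:drift}. By Lemma \ref{lem:recip},
\begin{align*}
Jf(q)+\sum_{j=0}^{J-1}\E\|\phi_{t_j}-\phi_q\|_q^2\le\E f(t_J)\le\|\phi_q\|^2_{\E t_J}=Jf(q)+\|\phi_q\|^2_{\E p_J}.
\end{align*}
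Equation \eqref{eq:regret} follows from Eq.\ \eqref{eq:push}. \qed

\medskip

{\bf Remark:} Equation \eqref{eq:regret} with $b\cdot q=0$ already shows that the unbiased estimator $M^{-1}\sum_{j=1}^My_j$ has covariance at most $[1+C\epsilon\log(2+1/\epsilon)]\Sigma/M$. The logarithm arises because the early samples are weighted with inaccurate trial vectors.

\section{Optimal Estimation When Prevalence Is Unknown}

To reach the optimal second-order term, we split the sample (cf.\ Ref.\ \cite{Schick}) and average over all splits. Let $\Sym$ denote the average of a statistic over the $M!$ orderings of $r_1,\dots,r_M$. This operation does not increase second moments. Our estimator is
\begin{align}
\tilde q=\Sym\left[\frac1{n+1}\sum_{j=n}^{2n}h_{t_j}(r_M)\right],\qquad n=\lfloor M/16\rfloor. \label{eq:est}
\end{align}
It depends only on the samples and the PDFs.

By Lemma \ref{lem:curv}, we need to show that $b\cdot\tilde q-T_q$ is close to $U$. A direct Taylor expansion of $h_t$ would require all $c$ components of $t_j/j$ to be accurate at once, whereas Lemma \ref{lem:moments} controls one component at a time. We therefore estimate the Taylor remainder in a weaker norm, which suffices after averaging over orderings.

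Recall the Hoeffding decomposition \cite{Hoeffding,ES}. A bounded function $F$ of $r_1,\dots,r_j$ is an orthogonal sum $\sum_AF_A$ over $A\subset\{1,\dots,j\}$, where $F_A$ depends only on $r_A$ and has mean zero in each of these variables. By a {\it random element of $Z$} we mean a bounded measurable function $\eta(r;r_1,\dots,r_j)$ that belongs to $Z$ as a function of $r$. Its components $\eta_A$, taken at fixed $r$, are again random elements of $Z$. Define the norm
\begin{align}
[\eta]^2=\sum_A6^{-|A|}\,\E\|\eta_A\|_q^2\le\E\|\eta\|_q^2.
\end{align}
Part (i) of the next lemma is in the spirit of the hypercontractive inequalities of Ref.\ \cite{KLLM}. Part (ii) is the usual variance calculation for U-statistics.

\begin{lemma}\label{lem:hoeff}
(i) Let $F$ and $W\ge0$ be bounded functions of $r_1,\dots,r_j$, and let $\omega\ge0$. If $\E[W^2|r_A]\le16^{|A|}\omega^2$ for every $A$, then
\begin{align*}
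\E[F^2W]\le\omega\sum_A6^{|A|}\,\E F_A^2.
\end{align*}
(ii) If $1\le j\le M/8$ and $\eta$ is a random element of $Z$ depending on $r_1,\dots,r_j$, then
\begin{align*}
M\,\E\big(\Sym\eta(r_M)\big)^2\le3[\eta]^2.
\end{align*}
\end{lemma}
{\bf Proof:} (i) Write $F^2=\sum_B\Phi_B$, where $\Phi_B=\sum_{A\cap A'=B}F_AF_{A'}$. Condition on $r_B$. The two factors of each product $F_AF_{A'}$ are then independent, and products with different symmetric differences $A\triangle A'$ are orthogonal. Each symmetric difference arises from $2^{|A\setminus B|+|A'\setminus B|}$ ordered pairs. By Cauchy--Schwarz,
\begin{align*}
\E[\Phi_B^2|r_B]&\le\sum_{A\cap A'=B}2^{|A\setminus B|+|A'\setminus B|}\,\E[F_A^2|r_B]\,\E[F_{A'}^2|r_B]\\
&\le\Big(\sum_{A\supset B}2^{|A\setminus B|}\,\E[F_A^2|r_B]\Big)^2.
\end{align*}
A second application of Cauchy--Schwarz, conditionally on $r_B$, gives
\begin{align*}
\E[\Phi_BW]\le4^{|B|}\omega\sum_{A\supset B}2^{|A\setminus B|}\,\E F_A^2.
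\end{align*}
Sum over $B$ and use $\sum_{B\subset A}4^{|B|}2^{|A\setminus B|}=6^{|A|}$.

(ii) If $|A|=\nu$, then $\eta_A(r_M)$ depends on $\nu+1$ samples and has mean zero in each. Hence $\Sym\eta_A(r_M)$ is an average of $\binom M{\nu+1}$ orthogonal terms, each with second moment at most $\E\|\eta_A\|_q^2$. Different values of $\nu$ give orthogonal contributions, and there are $\binom j\nu$ sets of size $\nu$. Therefore
\begin{align*}
\E\big(\Sym\eta(r_M)\big)^2\le\sum_{\nu=0}^j\frac{\binom j\nu}{\binom M{\nu+1}}\sum_{|A|=\nu}\E\|\eta_A\|_q^2.
\end{align*}
The ratio of binomial coefficients is at most $(\nu+1)M^{-1}[j/(M-1)]^\nu$. The claim follows because $j/(M-1)\le1/7$ and $(\nu+1)(6/7)^\nu\le3$. \qed

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $c\ge2$, let $P_1,\dots,P_c$ be linearly independent PDFs, and let $M\ge1$. The estimator \eqref{eq:est} is unbiased at every prevalence, and its components sum to one. At every prevalence $q>0$, it satisfies Eq.\ \eqref{eq:main}. In particular,
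\begin{align}
\frac\Sigma M\preceq\Cov(\tilde q)\preceq\Big(1+\epsilon+C\min\{\epsilon,\ \epsilon^{3/2}\log(2+1/\epsilon)\}\Big)\frac\Sigma M. \label{eq:oracle}
\end{align}
\end{theorem}
{\bf Proof:} Since $2n<M$, the sample $r_M$ is independent of the vectors $t_j$ in Eq.\ \eqref{eq:est}. The first two claims thus follow from Eq.\ \eqref{eq:basic}, also when some $q_k$ vanish. Equation \eqref{eq:oracle} follows from Eq.\ \eqref{eq:main} and Lemma \ref{lem:curv}.

All matrices in Eq.\ \eqref{eq:main} annihilate $\one$, so it suffices to consider $b$ with $b\cdot q=0$. Then $f(q)=b^\T\Sigma b$. Let $\lambda=\log(2+1/\epsilon)$ and
\begin{align*}
g_j=\phi_{t_j}-\phi_q,\qquad g=\frac1{n+1}\sum_{j=n}^{2n}g_j,\qquad R=b\cdot\tilde q-T_q=\Sym g(r_M).
\end{align*}
By Eq.\ \eqref{eq:CR}, we must show that
\begin{align}
\big|M\,\E R^2-b^\T Hb/M\big|\le C\min\{\epsilon,\epsilon^{3/2}\lambda\}f(q). \label{eq:goal}
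\end{align}
Because $n+1\ge M/16$ and $2n+1\le M$, Eq.\ \eqref{eq:regret} gives
\begin{align}
\E\|g\|_q^2\le\frac1{n+1}\sum_{j=n}^{2n}\E\|g_j\|_q^2\le C\epsilon\lambda f(q). \label{eq:avg}
\end{align}

Suppose first that $\epsilon>1/32$, so that $\lambda\le C$. The variables $g(r_i)$ with $2n<i\le M$ are orthogonal, and $\Sym$ maps their average to $R$. Thus $\E R^2\le\E\|g\|_q^2/(M-2n)\le C\epsilon f(q)/M$. Since also $b^\T Hb/M\le\epsilon f(q)$, Eq.\ \eqref{eq:goal} holds.

Now suppose that $\epsilon\le1/32$, and fix $j$ with $n\le j\le2n$. Then $1\le\kappa\le M/32\le j\le M/8$. Define
\begin{align*}
\delta=\frac{t_j}j-q,\qquad \xi=\frac1j\sum_{i=1}^j[h_q(r_i)-q],\qquad \eta=g_j-L\delta,
\end{align*}
so that
\begin{align}
g_j=L\xi+L(\delta-\xi)+\eta. \label{eq:three}
\end{align}
All three terms are random elements of $Z$. The first satisfies $\Sym(L\xi)(r_M)=U$.

For the second term, Eq.\ \eqref{eq:decomp} gives
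\begin{align*}
j(\delta-\xi)=p_j+\sum_{i=1}^j(h_{t_{i-1}}-h_q)(r_i).
\end{align*}
The sum is a martingale. By Eq.\ \eqref{eq:regret} with $b=e_k$, and by Eq.\ \eqref{eq:Gkk}, its $k$th component has second moment at most $C\kappa^2\lambda q_k^2$. Together with Eq.\ \eqref{eq:push}, this shows that $\E(\delta_k-\xi_k)^2\le C\epsilon^2\lambda^2q_k^2$ for every $k$. Lemma \ref{lem:curv} then yields
\begin{align}
[L(\delta-\xi)]^2\le\E\|\phi_q\|^2_{(\delta-\xi)^2/q}\le C\epsilon^2\lambda^2f(q). \label{eq:second}
\end{align}

For the third term, Eq.\ \eqref{eq:orth} states that $\langle\phi_q+g_j,z\rangle_{q+\delta}=\langle\phi_q,z\rangle_q=0$ for every $z\in Z$. Combining this with Eq.\ \eqref{eq:L}, we obtain the identity
\begin{align}
\langle\eta,z\rangle_q=-\langle g_j,z\rangle_\delta. \label{eq:weak}
\end{align}
Choose $z=\sum_A6^{-|A|}\eta_A$. Then
\begin{align*}
\E\langle\eta,z\rangle_q=[\eta]^2=\sum_A6^{|A|}\,\E\|z_A\|_q^2.
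\end{align*}
By Eq.\ \eqref{eq:robust}, each $W_k=(\delta_k/q_k)^2$ satisfies the hypothesis of Lemma \ref{lem:hoeff}(i) with $\omega=C\epsilon$. Applying that lemma to $F=z(r)$ for each $r$ and $k$ gives
\begin{align*}
\E\|z\|^2_{\delta^2/q}=\sum_kq_k\int\E[z(r)^2W_k]\,P_k(r)\,dr\le C\epsilon[\eta]^2.
\end{align*}
Equations \eqref{eq:weak} and \eqref{eq:cs} now imply $[\eta]^4\le\E\|g_j\|_q^2\;\E\|z\|^2_{\delta^2/q}$, and hence
\begin{align}
[\eta]^2\le C\epsilon\,\E\|g_j\|_q^2. \label{eq:third}
\end{align}

Apply Lemma \ref{lem:hoeff}(ii) to the last two terms of Eq.\ \eqref{eq:three}, and average over $j$. By Eqs.\ \eqref{eq:avg}, \eqref{eq:second} and \eqref{eq:third},
\begin{align*}
M\,\E(R-U)^2\le C\epsilon^2\lambda^2f(q).
\end{align*}
By Eq.\ \eqref{eq:Hbound}, $M\,\E U^2$ is at most $2\epsilon f(q)$ and differs from $b^\T Hb/M$ by at most $2\epsilon^2f(q)$. Expanding $R^2=[U+(R-U)]^2$ therefore bounds the left-hand side of Eq.\ \eqref{eq:goal} by $C(\epsilon^{3/2}\lambda+\epsilon^2\lambda^2)f(q)$. This proves Eq.\ \eqref{eq:goal}, because $\epsilon^{1/2}\lambda$ is bounded for $\epsilon\le1/32$. \qed

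\medskip

{\bf Remark:} The $M!$ orderings may be replaced by $M^3$ independent, uniformly random ones. The estimator remains unbiased. By Eq.\ \eqref{eq:avg}, $M\Cov(\tilde q)$ increases by at most $M^{-2}(1+C\epsilon\lambda)\Sigma$, so Theorem \ref{thm:main} still holds.

\medskip

It remains to show that $H$ cannot be reduced. No lower bound above $\Sigma/M$ can hold at a single prevalence, since $T_q$ attains that value. We therefore average over an arbitrarily small neighborhood and integrate by parts, as in the van Trees inequality \cite{GL}. The result is a version of the second-order bounds of Refs.\ \cite{Efron,Amari} that assumes nothing about the estimator beyond unbiasedness.

\begin{theorem}\label{thm:lower}
Fix the PDFs, a vector $b$, and a smooth function $\psi$ with compact support in the open simplex. There is a constant $B$, depending only on these, such that for every $M\ge2$ and every unbiased estimator $T$ of $b\cdot q$,
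\begin{align}
\int\psi(q)^2\left[{\rm Var}_q(T)-\frac{b^\T\Sigma b}M-\frac{b^\T Hb}{M^2}\right]dq\ge-\frac B{M^3}. \label{eq:lower}
\end{align}
\end{theorem}
{\bf Proof:} The PDFs $Q_q$ for any two positive prevalences have bounded ratios. We may thus assume that $T$ has finite variance at every $q>0$. Replacing $T$ by $\Sym T$, we may also assume that it is symmetric. Define
\begin{align*}
\chi_q(r)=M\,\E_q[T-T_q\,|\,r_1=r]=M\,\E_q[T\,|\,r_1=r]-\phi_q(r)-(M-1)\,b\cdot q.
\end{align*}
The first term on the right is a polynomial in $q$ with coefficients in $L^2(Q_\one)$. Hence $\chi_q$ is a smooth function of $q$ with values in that space.

The first-order Hoeffding component of $T-T_q$ is $M^{-1}\sum_i\chi_q(r_i)$. Both this component and $T_q$ are orthogonal to $U$. Consequently
\begin{align}
\E_q(T-T_q)^2\ge\frac{\|\chi_q\|_q^2}M+2\,\E_q[TU]-\E_qU^2. \label{eq:proj}
\end{align}
Let $\nabla_k$ denote differentiation with respect to $q$ in the direction $\Sigma e_k$, which is tangent to the simplex. Then $\nabla_kQ_q=(h_{q,k}-q_k)Q_q$. Up to a term independent of $r$, we therefore have
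\begin{align*}
\nabla_k\chi_q(r)=M(M-1)\,\E_q\big[T\,(h_{q,k}(r_2)-q_k)\,\big|\,r_1=r\big]-\nabla_k\phi_q(r).
\end{align*}
Pair this with $\partial_k\phi_q$, which has mean zero, and sum over $k$. Since $\E_q[TK(r_1,r_2)]=\E_q[TU]$ by symmetry,
\begin{align*}
\Theta(q):=\sum_k\langle\nabla_k\chi_q,\partial_k\phi_q\rangle_q=M(M-1)\,\E_q[TU]-b^\T Hb.
\end{align*}
Equations \eqref{eq:CR}, \eqref{eq:Hbound} and \eqref{eq:proj} now give
\begin{align*}
{\rm Var}_q(T)\ge\frac{b^\T\Sigma b}M+\frac{\|\chi_q\|_q^2}M+\frac{b^\T Hb+2\Theta(q)}{M(M-1)}.
\end{align*}
The divergence, on the simplex, of the vector field $\psi^2(\partial_k\phi_q)Q_q\,\Sigma e_k$ is bounded by a constant times $|\psi|Q_q$, uniformly in $r$. Integration by parts and Cauchy--Schwarz thus yield $|\int\psi^2\Theta\,dq|\le B_1x$, where $x^2=\int\psi^2\|\chi_q\|_q^2\,dq$ and $B_1$ does not depend on $M$ or $T$. The left-hand side of Eq.\ \eqref{eq:lower} is then at least
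\begin{align*}
\frac{x^2}M-\frac{2B_1x}{M(M-1)}\ge-\frac{B_1^2}{M(M-1)^2}\ge-\frac{4B_1^2}{M^3}.
\end{align*}
This proves the claim with $B=4B_1^2$. \qed

\section{Validation and Discussion}

\subsection{Comparison with Optimal Counting}

Let $c=2$, and suppose, as in Ref.\ \cite{PK22}, that the distributions have no atoms, so that an optimal domain exists. Since $w_D-h_{q,1}\in Z$, Eq.\ \eqref{eq:orth} gives
\begin{align}
\sigma^2(D)=\Sigma_{11}+\|w_D-h_{q,1}\|_q^2,\qquad h_{q,1}=q_1+\Sigma_{11}\frac{P-N}Q.
\end{align}
If $P/N$ takes only two values, up to null sets, then $h_t$ does not depend on $t$, and $\tilde q_1$ coincides with the optimal counting estimator. In every other case $\min_D\sigma^2(D)>\Sigma_{11}$. By Theorem \ref{thm:main}, $\tilde q_1$ then has strictly smaller variance for all large $M$, even when the counting domain is chosen using the true prevalence.

For example, take $P(r)=2r$ and $N(r)=2(1-r)$ on $[0,1]$, with $q_1=1/2$. The bathtub domains $[1-x,1]$ have $\sigma^2=1/[4x(1-x)]$, so optimal counting has variance $1/M$. On the other hand, $h_{q,1}=3r-1$ and $(\partial_1-\partial_2)h_{q,1}=1-3(2r-1)^2$. Hence $\Sigma_{11}=3/4$, $H_{11}=3/5$, and
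\begin{align*}
\Var(\tilde q_1)=\frac3{4M}+\frac3{5M^2}+O(M^{-5/2}\log M).
\end{align*}

Reference \cite{PK22} suggests alternating between estimating $q$ and updating the domain, but it does not expect convergence. If the estimates are supplied by Eq.\ \eqref{eq:update}, the variances of the domains do converge to the optimum.

\begin{corollary}
Let $D_j$ be an optimal domain for the prevalence $t_j/(\one\cdot t_j)$. At the true prevalence, $\sigma^2(D_j)\le\gamma_j\min_D\sigma^2(D)$, where $\gamma_j\to1$ almost surely and $\E\gamma_j\le1+C\sqrt{\kappa/j}$ for $j\ge\kappa$.
\end{corollary}
{\bf Proof:} Label the two classes $k,l$ so that $\tau_-=t_{j,k}/q_k\le t_{j,l}/q_l=\tau_+$. The quantity $\min_{\alpha\in\mathbb R}\|w_D-\alpha\|_t^2$ is monotone and homogeneous of degree one in $t$. When $t$ is a prevalence, it is the variance of $w_D$ at $t$. We may therefore take $\gamma_j=\tau_+/\tau_-$.

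Let $\Delta_j=\max_\pm|\tau_\pm/j-1|$. For $j\ge\kappa$, Eq.\ \eqref{eq:robust} gives $\E\Delta_j^4\le C\kappa^2/j^2$. This is summable, so $\Delta_j\to0$ almost surely. If $\tau_-\ge j/2$, then $\gamma_j\le1+4\Delta_j$.

Otherwise $\Delta_j>1/2$, and $\one\cdot t_j\ge j$ implies $q_l\tau_+\ge j/2$. Admissibility gives $q_k^2\tau_-^2\ge2G_{kk}(t_j)\ge2\tau_-\Sigma_{kk}$. Since $\Sigma_{11}=\Sigma_{22}\ge\kappa q_1^2q_2^2$, we find $\tau_-\ge2\kappa q_l^2\ge\kappa j^2/(2\tau_+^2)$. Thus $\gamma_j\le2(j/\kappa)(1+\Delta_j)^3\le C(j/\kappa)\Delta_j^4$. Taking expectations over the two cases completes the proof. \qed

\subsection{Example Showing That the Constant Is Sharp}

Fix any $c\ge2$ and $0<\alpha<1$, and let $\Omega=\{0,1,\dots,c\}$. A sample from class $k\ge3$ always yields the outcome $k$. A sample from class $k\in\{1,2\}$ yields $k$ with probability $\alpha$ and the inconclusive outcome $0$ otherwise. For $b=e_1-e_2$, Eqs.\ \eqref{eq:basic} and \eqref{eq:orth} give
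\begin{align*}
\phi_t(0)=x:=\frac{t_1-t_2}{t_1+t_2},\qquad \phi_t(1)=\frac{1-(1-\alpha)x}\alpha,\qquad \phi_t(2)=\frac{-1-(1-\alpha)x}\alpha,
\end{align*}
and $\phi_t=0$ elsewhere. Here $t_1$ and $t_2$ are components of $t$. The function $h_{t,1}+h_{t,2}$ is the indicator of $\{0,1,2\}$, and $h_{t,k}$ is the indicator of $\{k\}$ for $k\ge3$. At $q=\one/c$ it follows that
\begin{align*}
b^\T\Sigma b=\frac2{c\alpha},\qquad \frac{b^\T Hb}{b^\T\Sigma b}=\frac{c(1-\alpha)}{2\alpha},\qquad \kappa=\frac{c(1+\alpha)}{2\alpha}-1.
\end{align*}
The ratio of the last two quantities tends to one as $\alpha\to0$. Given $\theta<1$, we can therefore choose $\alpha$ so that $b^\T Hb>\theta\kappa\,b^\T\Sigma b$ near $q=\one/c$. By Theorem \ref{thm:lower}, once $M$ is large, no unbiased estimator has covariance at most $(1+\theta\epsilon)\Sigma/M$ throughout this neighborhood. The coefficient of $\epsilon$ in Eq.\ \eqref{eq:oracle} is thus optimal for every $c$.

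\subsection{Limitations and Open Directions}

As in Ref.\ \cite{PK22}, we treat the PDFs as known, so uncertainty from finite training data is not included. Like the counting estimator, $\tilde q$ can have negative components.

Equation \eqref{eq:main} is most informative when $\epsilon$ is small, that is, when every class can be quantified with small relative error. If one class is too rare for this, $\tilde q$ remains unbiased, but the bound weakens for all classes. We do not know whether its linear growth for large $\epsilon$ is necessary.

We have not optimized the constant $C$. We have also not closed the gap between the remainders in Theorems \ref{thm:main} and \ref{thm:lower}, which are of order $M^{-5/2}\log M$ and $M^{-3}$ for a fixed test. We expect the latter to be the true order.

\end{document}
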